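# Global convergence of variational inference with Gaussian particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert, Chewi, Bach, Bonnabel and Rigollet (2022) proposed to fit a mixture of Gaussians to a target $\pi$ with a system of interacting particles, each carrying its own mean and full covariance matrix. Their guarantees cover one particle and log-concave $\pi$. We prove that the same system, with no noise, reweighting, clipping or penalty, reaches any prescribed accuracy in Kullback–Leibler divergence when started from sufficiently many narrow particles. The result holds in every dimension, for smooth targets, without convexity. Under a log-Sobolev inequality, convergence occurs at the rate of the Langevin diffusion. For a weighted grid initialization, the number of particles is then quasi-polynomial in the inverse accuracy. It is polynomial for a class of targets that includes logistic posteriors and isotropic Gaussian mixtures. We also show that Gaussian particles solve the Fokker–Planck equation to fourth order in their initial width.

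## 1 Introduction

Two lines of research meet in this paper: variational inference with mixtures, and deterministic particle methods for diffusion.

**Variational inference with mixtures.** Variational inference (VI) approximates a density $\pi=e^{-V}$ on $\mathbb R^d$ by minimizing $\mathrm{KL}(p\,\|\,\pi)$ over a tractable family. For the Gaussian family and log-concave targets, there is now a precise algorithmic theory (Lambert et al., 2022; Diao et al., 2023; Park et al., 2026). A single Gaussian, however, leaves an error that no amount of computation removes.

Lambert et al. (2022, Section 5) therefore derived the Wasserstein gradient flow of the KL divergence over Gaussian mixtures. For $p_t=\sum_{i=1}^N w_i\,\mathcal N(m_i,\Sigma_i)$ with fixed weights, and $Y_i\sim\mathcal N(m_i,\Sigma_i)$, it is the system of *Gaussian particles*

$$
\boxed{\begin{aligned}
\dot m_i&=-\mathbb E\,\nabla\log\frac{p_t}{\pi}(Y_i),\\
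\dot\Sigma_i&=-\mathbb E\,\nabla^2\log\frac{p_t}{\pi}(Y_i)\,\Sigma_i-\Sigma_i\,\mathbb E\,\nabla^2\log\frac{p_t}{\pi}(Y_i).
\end{aligned}}\tag{1}
$$

They showed that the objective need not be geodesically convex, and they supported the method by experiments. Whether (1) comes close to $\pi$ for large $N$ was left open, even for strongly log-concave targets. Some condition on the initialization is needed, since identical particles remain identical.

**Deterministic particle methods.** If all covariances are frozen at $\sigma^2I$, then (1) becomes a blob method for the Fokker–Planck equation

$$
\partial_t\rho=\operatorname{div}\Big(\rho\,\nabla\log\frac\rho\pi\Big),\tag{2}
$$

which governs the law of the Langevin diffusion. Analyses of blob methods rely on the width $\sigma$ being under the user's control. In (1) it is not. An isolated particle of width $\sigma$ doubles its variance in time of order $\sigma^2$, and there is no constraint that keeps particles from becoming long and thin. This matters in particular at the edge of a finite cloud, where particles have few neighbors.

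**Our contributions: the unmodified flow converges globally.** Theorem 2 shows that when (1) is started from enough particles of width $\sigma$, the mixture follows (2) with an error of order $\sigma^4$. The dependence on the time horizon is explicit. Corollary 3 deduces that the limiting KL divergence tends to zero with $\sigma$, for every potential with bounded derivatives of order two and higher. It also gives the rates and particle counts described in the abstract. The target enters the initialization only through the choice of $\sigma$.

The proof uses a second entropy structure of (1). Each particle feels only the affine part of the force, so the KL divergence of the mixture dissipates only part of the Fisher information. The entropies of the *components* dissipate all of it, because the score of a Gaussian is itself affine. This gives a stability estimate that tolerates particles of any shape. It also shows that for a Gaussian target, (1) converges to $\pi$ from every initialization and for every $N$ (Theorem 5).

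**Related work.** The closest results on mixture VI are those of Huix et al. (2024), who fix a common variance. They prove a descent lemma and bound the error of the *best* $N$-component mixture. Petit-Talamon et al. (2025) extend the approximation bound to unequal variances. Neither result shows that the dynamics finds a good mixture. Soletskyi et al. (2024) and Fogliani et al. (2026) study mode collapse and annealing for two-component targets. For the different problem of maximum likelihood, Wang et al. (2026) prove convergence of Wasserstein–Fisher–Rao descent and show that transport without reweighting can fail. We know of no earlier global guarantee for (1) with general targets.

For blob methods with fixed kernels, see Carrillo et al. (2019, 2024) and Craig et al. (2025). Javanmard et al. (2020) obtained global convergence for a neural network through a related narrow-kernel limit. Deformable particles have been analyzed for transport and aggregation equations (Cohen and Perthame, 2000; Campos Pinto et al., 2018). Rossi (2005) obtained fourth-order accuracy with elliptical Gaussians whose cores spread by diffusion, and Bachmayr et al. (2026) solve Fokker–Planck equations by adaptively refitting Gaussians. In (1), diffusion arises only through the interaction, and there is no refitting.

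Several of our tools are classical. Combining high-order consistency with linear stability is due to Strang (1964), and we localize with the IMS formula (see Simon, 1983). Pairs of entropies like ours occur in cross-diffusion systems (Jüngel et al., 2022). Theorem 5 is analogous to a result of Xu et al. (2024) for gradient EM.

## 2 Background

Throughout, $\pi=e^{-V}$ is a probability density, $V$ is smooth, and **each derivative of $V$ of order at least two is bounded**. We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and, for a density $p$,

$$
f_p=\log(p/\pi),\qquad \mathrm{FI}(p\,\|\,\pi)=\int|\nabla f_p|^2\,dp .
$$

The target satisfies a log-Sobolev inequality with constant $\alpha>0$ if $\mathrm{KL}(\cdot\,\|\,\pi)\le \mathrm{FI}(\cdot\,\|\,\pi)/(2\alpha)$. In that case the KL divergence decays like $e^{-2\alpha t}$ along (2) (Bakry et al., 2014).

We represent a particle by a $d\times(d+1)$ matrix $\theta=(m,A)$ with $A$ invertible, and measure it in the Frobenius norm. Let $\zeta=(1,Z)$ with $Z\sim\mathcal N(0,I)$, so that $\theta\zeta=m+AZ$ has the density $\gamma_\theta$ of $\mathcal N(m,AA^\top)$. Particles carry labels $x\in\mathbb R^d$, distributed according to a probability density $\nu$. The flow is

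$$
\dot\theta(x)=-\mathbb E\big[\nabla f_p(\theta(x)\zeta)\,\zeta^\top\big],\qquad p=\int\gamma_{\theta(x)}\,d\nu(x).\tag{3}
$$

Gaussian integration by parts gives $\dot A=-\mathbb E[\nabla^2f_p(\theta\zeta)]A$. Thus (1) is the case in which $\theta(\cdot)$ takes finitely many values, which we call a *finite system*.

Let $\Pi_\theta$ be the orthogonal projection of $L^2(\gamma_\theta;\mathbb R^d)$ onto affine maps. Explicitly, $\Pi_\theta v(y)=\mathbb E_{\gamma_\theta}v+(\mathbb E_{\gamma_\theta}\nabla v)(y-m)$. Equation (3) gives

$$
\partial_t\gamma_\theta=\operatorname{div}(\gamma_\theta\,\Pi_\theta\nabla f_p).\tag{4}
$$

For a finite system we abbreviate $\gamma_i=\gamma_{\theta_i}$ and $\Pi_i=\Pi_{\theta_i}$.

**Lemma 1.** *Every finite system has a unique solution for all $t\ge0$, with non-degenerate covariances. Along it, $\mathrm{KL}(p_t\,\|\,\pi)$ is non-increasing.*

*Proof.* The derivatives of $\log p(y)$ in $y$ and in the parameters grow at most polynomially in $y$, locally uniformly in the parameters. Hence the vector field is locally Lipschitz. By (4), the KL divergence has time derivative $-\sum_iw_i\|\Pi_i\nabla f_p\|^2_{L^2(\gamma_i)}$. For any point $y_*$, the map $y\mapsto y-y_*$ is affine, so

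$$
\frac d{dt}\int|y-y_*|^2\,dp=2d-2\int\langle y-y_*,\nabla V\rangle\,dp.\tag{5}
$$

The parameters therefore stay bounded on bounded time intervals. Finally,

$$
\frac d{dt}\sum_iw_i\log|\det A_i|=-\int\Delta f_p\,dp=\int\big(|\nabla\log p|^2-\Delta V\big)\,dp
$$

is bounded below, so no $A_i$ degenerates in finite time. ∎

We will twice use the following consequence of the Donsker–Varadhan formula. If $\mathbb E_Pe^{r(U-\mathbb E_PU)}\le e^{r^2v/2}$ for all $r\in\mathbb R$, then

$$
|\mathbb E_QU-\mathbb E_PU|^2\le2v\,\mathrm{KL}(Q\,\|\,P).\tag{6}
$$

## 3 Global convergence of Gaussian particles

### 3.1 Initialization

Fix a smooth probability density $\rho_0$ with two properties. Each derivative of $\log\rho_0$ of order at least one is bounded, and $\rho_0\asymp\langle x\rangle^{-\kappa}$ for some $\kappa>d+3$. One example is the Student density $\rho_0\propto\langle x\rangle^{-d-4}$. Set

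$$
n=2+d+\kappa/2,\qquad K=2n+4 .
$$

All particles start with covariance $\sigma^2I$. Their means and weights are chosen in one of two ways.

- **Random.** Take any $N\ge\exp(\sigma^{-4})$, equal weights, and means drawn independently from $\rho_0$.
- **Grid.** Take as means the points of $\sigma^K\mathbb Z^d\cap[-R,R]^d$, where $R=\sigma^{-K-4}$. Give each point the mass of its lattice cell under $\nu\propto\rho_0(x)\,e^{-\sigma^K|x|}$, and add the remaining mass to the origin. Here $N\le(3\sigma^{-2K-4})^d$.

Our bounds improve when there is a constant $C$ such that

$$
\nabla^3V(y)[\nabla V(y),u,u]\le C|u|^2\qquad\text{for all }y,u.\tag{S}
$$

This holds whenever $|\nabla^3V|\lesssim\langle y\rangle^{-1}$. It also holds in the following two examples, in which $\nabla V(y)=ay+O(1)$ with $a>0$.

- *Logistic regression with an isotropic Gaussian prior.* Up to a constant, $V=\frac a2|y|^2+\sum_j\ell(\langle u_j,y\rangle)$ with $\ell(s)=\log(1+e^s)$. Condition (S) holds because $s\,\ell'''(s)$ is bounded.
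- *Finite Gaussian mixtures with common covariance $I/a$.* Here $V=\frac a2|y|^2-\log\sum_je^{\langle u_j,y\rangle+c_j}$. Let $\eta_j(y)$ be the softmax weights. Then $\nabla^3V(y)[y,\cdot,\cdot]$ is a combination, with bounded coefficients, of the terms $\eta_j\eta_k\langle u_j-u_k,y\rangle$. These are bounded because $\eta_j\eta_k\le e^{-|\langle u_j-u_k,y\rangle+c_j-c_k|}$.

Both potentials are Lipschitz perturbations of a quadratic, so both targets satisfy a log-Sobolev inequality (Aida and Shigekawa, 1994).

### 3.2 Convergence guarantees

Let $\pi_t$ and $\rho_t$ solve (2), starting from $p_0$ and $\rho_0$ respectively. For a horizon $T\ge1$, put

$$
\Lambda=\exp(T^{3/2})\quad\text{in general},\qquad\Lambda=\exp(T)\quad\text{under (S)}.
$$

**Theorem 2.** *There is a constant $C$, depending only on $V$ and $\rho_0$, with the following property. Let $T\ge1$ and $0<\sigma\le\Lambda^{-C}$, and run (1) from either initialization. Then, for all $t\in[0,T]$,*

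$$
\|p_t-\pi_t\|_{L^1}\le\Lambda^C\sigma^4
\qquad\text{and}\qquad
\mathrm{KL}(p_t\,\|\,\pi)\le\mathrm{KL}(\rho_t\,\|\,\pi)+\Lambda^C\sigma .
$$

*For the random initialization, this holds with probability at least $1-\sigma$.*

Since the KL divergence never increases, a finite horizon yields statements for all time.

**Corollary 3.** *For all sufficiently small $\sigma$, the following hold, with the same probability. The constant $c>0$ does not depend on $\sigma$ or $N$.*

1. *There is a deterministic $\omega(\sigma)$, tending to $0$ with $\sigma$, such that*
$$
\lim_{t\to\infty}\mathrm{KL}(p_t\,\|\,\pi)\le\omega(\sigma)\qquad\text{and}\qquad\sup_{t\ge0}\|p_t-\pi_t\|_{L^1}\le\omega(\sigma).
$$
2. *If $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$, then for all $t\ge0$,*
$$
\mathrm{KL}(p_t\,\|\,\pi)\le e^{-2\alpha t}\,\mathrm{KL}(\rho_0\,\|\,\pi)+\exp\big(-c\log^{2/3}(1/\sigma)\big).
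$$
3. *If (S) holds as well, the last term can be replaced by $\sigma^c$.*

Thus accuracy $\varepsilon$ is reached by time $\frac1{2\alpha}\log(2\,\mathrm{KL}(\rho_0\,\|\,\pi)/\varepsilon)$. The grid initialization needs $N=\exp(O(\log^{3/2}(1/\varepsilon)))$ particles in case 2, and $N=\varepsilon^{-O(1)}$ particles in case 3.

The implied constants depend on the dimension, and this cannot be avoided. Since $p\ge w_i\gamma_i$, an $N$-component mixture improves on the best single Gaussian by at most $\log N$ (Jaakkola and Jordan, 1998). A product of $d$ identical non-Gaussian factors therefore requires $N\ge e^{\Omega(d)}$.

### 3.3 Outline of the proof

The proof has three steps, preceded by estimates for (2) in Appendix A.

First, we construct a continuum of narrow particles that solves (3) up to an error of order $\sigma^K$ (Appendix B). The exponent four in Theorem 2 arises here. In weak form, the defect of the mixture in (2) is an average of inner products $\langle(I-\Pi_\theta)\nabla f,(I-\Pi_\theta)w\rangle$, where $w$ is a test field. Each factor is of order $\sigma^2$.

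Second, we correct this family to an exact solution with infinitely many particles (Appendix C). The interaction has Lipschitz constant of order $\sigma^{-2}$, but its large part is positive semidefinite and has range of order $\sigma$. Perturbations therefore grow only polynomially in $1/\sigma$.

Third, we compare the finite system with this exact solution (Appendix D). We have no useful control on the shapes of its outermost particles, so we use the entropy structure described next.

## 4 The entropy of the components

**Lemma 4.** *For any finite system, $G_t=\sum_iw_i\,\mathrm{KL}(\gamma_i\,\|\,\pi)$ satisfies*

$$
\dot G_t=-\mathrm{FI}(p_t\,\|\,\pi)+\sum_iw_i\int\big\langle(I-\Pi_i)\nabla V,\nabla f_{p_t}\big\rangle\,d\gamma_i .
$$

*Proof.* By (4), $\dot G=-\sum_iw_i\int\langle\nabla\log\gamma_i+\nabla V,\Pi_i\nabla f_p\rangle\,d\gamma_i$. Move $\Pi_i$ to the first argument, where it fixes the affine map $\nabla\log\gamma_i$. Then use $\sum_iw_i\gamma_i(\nabla\log\gamma_i+\nabla V)=p\,\nabla f_p$. ∎

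This gives a guarantee with explicit constants and no condition on the initialization.

**Theorem 5.** *Suppose that $\nabla^2V\succeq\alpha I$ with $\alpha>0$, and that $\|\nabla^2V-H_0\|_{\rm op}\le\iota$ for a constant matrix $H_0$. Let $y_*$ minimize $V$, and set $s_0=\int|y-y_*|^2dp_0$. For every finite system and every $t>0$,*

$$
\mathrm{KL}(p_t\,\|\,\pi)\le\frac{G_0}{\alpha t}+\frac{\iota^2}{2\alpha^2}\Big(d+\frac{s_0}{2t}\Big).
$$

*In particular, if $\pi$ is Gaussian, then $\mathrm{KL}(p_t\,\|\,\pi)\le G_0/(\alpha t)$.*

*Proof.* Let $s_t=\int|y-y_*|^2dp_t$. Comparing $\nabla V$ with the affine map $\nabla V(m_i)+H_0(y-m_i)$ gives

$$
\sum_iw_i\|(I-\Pi_i)\nabla V\|^2_{L^2(\gamma_i)}\le\iota^2\sum_iw_i\operatorname{tr}\Sigma_i\le\iota^2s_t .
$$

Lemma 4 and Young's inequality yield $2\dot G\le-\mathrm{FI}+\iota^2s$. By (5), $\dot s\le2d-2\alpha s$, so $\int_0^ts\le(2dt+s_0)/(2\alpha)$. Lemma 1 and the Bakry–Émery log-Sobolev inequality now give

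$$
2\alpha t\,\mathrm{KL}(p_t\,\|\,\pi)\le\int_0^t\mathrm{FI}(p_u\,\|\,\pi)\,du\le2G_0+\iota^2\,\frac{2dt+s_0}{2\alpha}.\qquad∎
$$

## 5 Conclusion

Despite its lack of convexity, the Gaussian particle flow is an asymptotically exact method. From a narrow initialization it inherits the convergence of the Langevin diffusion, including for multimodal targets, and it needs no constraint on the covariances.

Three limitations remain. Our polynomial particle count uses fixed unequal weights, some of them exponentially small. For equally weighted random particles, our count is exponential in a power of $1/\sigma$. Next, beyond nearly Gaussian targets we do not treat wide initial particles or light-tailed initial means. Finally, we work in continuous time with exact expectations.

---

## A Estimates for the Fokker–Planck equation

**Conventions.** Constants $C$ depend only on $V$ and $\rho_0$. The letter $M$ denotes a quantity $\Lambda^C$, which may change from line to line. Since $\Lambda\ge e^T\ge e$, it absorbs constants and factors $e^{CT}$.

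For a function $u$ on $[0,T]\times\mathbb R^d$, the notation $u=\mathcal O(\sigma^j)$ means that for *every* $k\ge0$, the spatial derivative $\nabla^ku$ is continuous and bounded by $\Lambda^{C_k}\sigma^j$. We use finitely many times that $M\sigma$ is small. This is the role of the hypothesis $\sigma\le\Lambda^{-C}$.

For a vector field $b=\mathcal O(\sigma)$, let $\rho^b$ solve

$$
\partial_t\rho^b=\Delta\rho^b+\operatorname{div}\big(\rho^b(\nabla V+b)\big),\qquad\rho^b_0=\rho_0 .
$$

**Lemma 6.** *We have $e^{-C(1+t)}\le\langle y\rangle^\kappa\rho^b_t(y)\le e^{C(1+t)}$ and $\nabla\log\rho^b=\mathcal O(1)$. If $b$ depends affinely on $a\in[0,1]$ and $\partial_ab=\mathcal O(\sigma^j)$, then $\partial_a\log\rho^b=\mathcal O(\sigma^j)$. In particular, $\log(\rho^b/\rho)=\mathcal O(\sigma)$.*

*Proof.* Put $v=\nabla V+b$, so that $|\nabla v|\le C$ and $|v|\le C\langle y\rangle$. The Feynman–Kac formula gives

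$$
\rho^b_t(y)=\mathbb Ee^{\Phi},\qquad\Phi=\log\rho_0(\xi_t)+\int_0^t\operatorname{div}v_{t-s}(\xi_s)\,ds,
$$

where $d\xi_s=v_{t-s}(\xi_s)\,ds+\sqrt2\,dB_s$ and $\xi_0=y$. For each $r$ we have $|(\Delta+v\cdot\nabla)\langle y\rangle^{-r}|\le C_r\langle y\rangle^{-r}$. Hence

$$
e^{-C_rt}\le\langle y\rangle^r\,\mathbb E\langle\xi_t\rangle^{-r}\le e^{C_rt},\tag{7}
$$

which proves the two-sided bound.

The noise is additive, so the derivatives of $\xi$ in $y$ and $a$ solve linear ODEs with the bounded coefficient $\nabla v$. By induction and Grönwall's inequality, every path satisfies $|\nabla_y^k\xi|\le\Lambda^{C_k}$ for $k\ge1$, and $|\nabla_y^k\partial_a\xi|\le\Lambda^{C_k}\sigma^j$ for $k\ge0$. The same bounds follow for $\Phi$. The derivatives of $\log\mathbb Ee^\Phi$ are sums of joint cumulants of derivatives of $\Phi$ under the law tilted by $e^\Phi$, so they obey these bounds too. For the last claim, use the family $ab$. ∎

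The bound $|\nabla^2\log\rho|\le M$ is too weak to be exponentiated, so we need a better one-sided estimate. Its proof uses coupling by change of measure (Arnaudon et al., 2006). See Gozlan et al. (2023) for related log-Hessian bounds.

**Lemma 7.** *For $t\le T$ we have $\nabla^2\log\rho_t\succeq-\lambda I$, where $\lambda=C\sqrt T$ in general and $\lambda=C$ under (S). In either case, $e^{\lambda T}\le M$.*

*Proof.* For $t\le1$, use Lemma 6 with horizon $1$. Let $t\ge1$ and $|u|\le1$, and take $\xi$ as above with $b=0$. Write $P$ for the underlying probability, and define

$$
\frac{dQ}{dP}=\frac{\rho_{t-1}(\xi_1)}{\rho_t(y)}\exp\int_0^1\Delta V(\xi_s)\,ds .
$$

By the Feynman–Kac formula, $Q$ is a probability measure. The path $\xi^u_s=\xi_s+(1-s)u$ starts at $y+u$ and ends at $\xi_1$. Girsanov's theorem gives $\rho_t(y+u)=\rho_t(y)\,\mathbb E_Qe^{\Theta_u}$, where

$$
\Theta_u=\int_0^1\langle h_s,dB_s\rangle-\frac12\int_0^1|h_s|^2ds+\int_0^1\big(\Delta V(\xi_s^u)-\Delta V(\xi_s)\big)ds
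$$

and $h_s=(\nabla V(\xi_s^u)-\nabla V(\xi_s)+u)/\sqrt2$. Define

$$
\Psi_s=V(\cdot+(1-s)u)+V(\cdot-(1-s)u)-2V,\qquad U=\int_0^1\langle\nabla\Psi_s(\xi_s),dB_s\rangle .
$$

Since $|h_s|\le C|u|$, Jensen's inequality yields

$$
\log\rho_t(y+u)+\log\rho_t(y-u)-2\log\rho_t(y)\ge2^{-1/2}\,\mathbb E_QU-C|u|^2 .
$$

As $|\nabla\Psi_s|\le C|u|^2$, inequality (6) applies to $U$ with $v=C|u|^4$. By Lemma 6 and (7),

$$
\mathrm{KL}(Q\,\|\,P)\le\log\mathbb E_P(dQ/dP)^2\le Ct .
$$

Thus $\mathbb E_QU\ge-C\sqrt t\,|u|^2$.

Under (S), we use Itô's formula instead:

$$
\sqrt2\,U=-\Psi_0(y)-\int_0^1\big(\partial_s\Psi_s+\Delta\Psi_s+\langle\nabla V,\nabla\Psi_s\rangle\big)(\xi_s)\,ds .
$$

The terms $\Psi_0$, $\partial_s\Psi_s$ and $\Delta\Psi_s$ are bounded by $C|u|^2$. Taylor's formula, (S), and the Lipschitz continuity of $\nabla V$ give $\langle\nabla V,\nabla\Psi_s\rangle\le C|u|^2$. Hence $U\ge-C|u|^2$. In both cases, let $u\to0$. ∎

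## B An approximate solution

**Proposition 8.** *There are diffeomorphisms $\bar m_t$ of $\mathbb R^d$ and matrix fields $S_t$, with $\bar m_0=\mathrm{id}$ and $S_0=I$, such that*

$$
\bar\theta_t(x)=\big(\bar m_t(x),\ \sigma S_t(\bar m_t(x))\big),\qquad\bar\rho_t=(\bar m_t)_\#\rho_0,\qquad q_t=\int\gamma_{\bar\theta_t(x)}\,d\rho_0(x)
$$

*have the following properties on $[0,T]$.*

1. *The matrices $\nabla\bar m$ and $S$, and their inverses, are $\mathcal O(1)$. Moreover, $\langle x\rangle/M\le\langle\bar m_t(x)\rangle\le M\langle x\rangle$.*
2. *Both $\log(\bar\rho/\rho)$ and $\log(q/\rho)$ are $\mathcal O(\sigma)$.*
3. $\big|\partial_t\bar\theta+\mathbb E[\nabla f_q(\bar\theta\zeta)\zeta^\top]\big|\le M\sigma^K$.
4. $\|\partial_tq-\operatorname{div}(q\nabla f_q)\|_{L^1}\le M\sigma^4$.

*Proof.* Given a vector field $b$ and a matrix field $H$, both $\mathcal O(\sigma)$, set $\bar\rho=\rho^b$ and $\varphi=\log(\bar\rho/\pi)$. Define $\bar m$ and $S$ by

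$$
\partial_t\bar m=-(\nabla\varphi+b)\circ\bar m,\qquad\partial_t(S\circ\bar m)=-\big[(\nabla^2\varphi+H)S\big]\circ\bar m .\tag{8}
$$

The equation for $\rho^b$ is the continuity equation of the first velocity field, so $\bar\rho_t=(\bar m_t)_\#\rho_0$. Define $q$ as in the statement, and let $\Gamma(b,H)=(b',H')$, where

$$
\begin{aligned}
b'(y)&=\mathbb E\nabla f_q(y+\sigma S(y)Z)-\nabla\varphi(y),\\
H'(y)&=\mathbb E\nabla^2f_q(y+\sigma S(y)Z)-\nabla^2\varphi(y).
\end{aligned}
$$

A fixed point of $\Gamma$ would solve (3) exactly. We show that each application of $\Gamma$ gains a power of $\sigma$. To compare two inputs that differ by $\mathcal O(\sigma^j)$, we join them affinely with a parameter $a\in[0,1]$.

*Step 1: trajectories.* By Lemmas 6 and 7, the matrices $-\nabla^2\varphi-\nabla b$ and $-\nabla^2\varphi-H$ have symmetric parts at most $(\lambda+C)I$. The forward propagators of the corresponding linear equations therefore have norm at most $M$.

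Differentiating (8) in $x$ and $a$ produces equations with these same coefficients, and with sources that involve only previously estimated derivatives. By induction and Lemma 6, $\nabla\bar m$ and $S\circ\bar m$ are $\mathcal O(1)$, while $\partial_a\bar m$ and $\partial_a(S\circ\bar m)$ are $\mathcal O(\sigma^j)$.

Since $|\nabla\varphi+b|\le C|y|+M$, the quantities $\langle\bar m_t(x)\rangle$ and $\langle x\rangle$ agree up to a factor $M$. The two-sided bound of Lemma 6 then gives

$$
\det\nabla\bar m_t(x)=\frac{\rho_0(x)}{\bar\rho_t(\bar m_t(x))}\ge\frac1M .
$$

The time derivatives of $\log\det(S\circ\bar m)$ and $\log\det\nabla\bar m$ differ by $\operatorname{div}b-\operatorname{tr}H$, so $\det S\ge1/M$ as well. Cramer's rule and the chain rule give property 1, together with $\partial_aS=\mathcal O(\sigma^j)$.

*Step 2: smoothing.* For $s\in[0,\sigma]$, let

$$
Q_s(y)=\int\frac{\bar\rho(y-sz)}{\bar\rho(y)}\,\gamma_{(0,S(y-sz))}(z)\,dz .\tag{9}
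$$

Then $Q_0=1$, and a change of variables gives $Q_\sigma=q/\bar\rho$. The integrand is at most $M\exp(M\sigma|z|-|z|^2/M)$. Each derivative in $(s,y)$ multiplies this bound by a power of $\Lambda\langle z\rangle$, and a derivative in $a$ contributes a further factor $\sigma^j$. Hence $\partial_sQ_s=\mathcal O(1)$ and $\partial_s\partial_aQ_s=\mathcal O(\sigma^j)$. Integrating from $s=0$ gives

$$
\log Q_\sigma=\mathcal O(\sigma),\qquad\partial_a\log Q_\sigma=\mathcal O(\sigma^{j+1}).
$$

With Lemma 6, this proves property 2.

*Step 3: iteration.* Since $f_q=\varphi+\log Q_\sigma$,

$$
b'(y)=\mathbb E\nabla\log Q_\sigma(y+\sigma SZ)+\int_0^\sigma\mathbb E\big[\nabla^2\varphi(y+sSZ)\,SZ\big]\,ds .
$$

The same formula with one more derivative gives $H'$. We know that $\nabla^2\varphi=\mathcal O(1)$ and $\partial_a\varphi=\mathcal O(\sigma^j)$. It follows that $\Gamma(b,H)=\mathcal O(\sigma)$ and $\partial_a\Gamma(b,H)=\mathcal O(\sigma^{j+1})$.

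Start from $(0,0)$ and apply $\Gamma$ a total of $\lceil K\rceil$ times. The resulting pair satisfies $(b',H')-(b,H)=\mathcal O(\sigma^K)$, which is property 3. We fix this pair from now on.

*Step 4: fourth order.* Write $\theta^s(y')=(y',sS(y'))$. Keeping $f_q$, $S$ and $\bar\rho$ fixed as $s$ varies, define

$$
J_s(y)=\int\big[(I-\Pi_{\theta^s(y')})\nabla f_q\big](y)\,\gamma_{\theta^s(y')}(y)\,\bar\rho(y')\,dy' .
$$

By (8), the particle centered at $y'$ is transported by the affine field $-\Pi_{\theta^\sigma(y')}\nabla f_q+r_{y'}$, where $r_{y'}(y)=(b'-b)(y')+(H'-H)(y')(y-y')$. Therefore

$$
\partial_tq=\operatorname{div}(q\nabla f_q)-\operatorname{div}(J_\sigma+J'),\qquad J'=\int r_{y'}\,\gamma_{\theta^\sigma(y')}\,\bar\rho(y')\,dy' .
$$

Substitute $y'=y-sz$ as in (9). At $s=\sigma$, this shows that $J'/\bar\rho=\mathcal O(\sigma^K)$. It also writes $J_s/\bar\rho$ as the integral (9) with the extra factor

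$$
\nabla f_q(y)-\mathbb E\nabla f_q(Y)-s\,\mathbb E\nabla^2f_q(Y)\,z,\qquad Y=y-sz+sS(y-sz)Z .
$$

Since $\nabla^2f_q=\mathcal O(1)$, the function $J_s/\bar\rho$ is smooth in $s\in[0,\sigma]$, and each of its $s$-derivatives is $\mathcal O(1)$.

For a smooth, compactly supported vector field $w$, orthogonality gives

$$
\int\langle J_s,w\rangle=\int\big\langle(I-\Pi_{\theta^s})\nabla f_q,\,(I-\Pi_{\theta^s})w\big\rangle_{L^2(\gamma_{\theta^s})}\,d\bar\rho .
$$

Comparison with first-order Taylor polynomials shows that both factors have norm $O(s^2)$, uniformly in $y'$. The integral is thus $O(s^4)$ for every $w$, which forces $\partial_s^kJ_s|_{s=0}=0$ for $k\le3$. Taylor's formula in $s$ now gives $J_\sigma/\bar\rho=\mathcal O(\sigma^4)$, and property 4 follows. ∎

## C An exact solution with infinitely many particles

**Proposition 9.** *Let $\nu=c\rho_0$ be a probability density such that $\log c$ is $\sigma^K$-Lipschitz. Let $m_0$ be a Borel map with $|m_0(x)-x|\le\sqrt d\,\sigma^K$. Then (3) has a solution $\tilde\theta$ on $[0,T]$ with $\tilde\theta_0=(m_0,\sigma I)$ and $\sup_{t,x}|\tilde\theta-\bar\theta|\le\sigma^8$. Its mixture $\tilde p$ satisfies*

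$$
\big|\log(\tilde p/q)-\log c\circ\bar m^{-1}\big|\le M\sigma^7,\qquad|\nabla\log\tilde p|+|\nabla^2\log\tilde p|\le M .\tag{10}
$$

*Proof. Step 1: bounds near $\bar\theta$.* Fix $t$ and a Borel family $\theta$ with $\|\theta-\bar\theta_t\|_\infty\le\sigma^2$. Let $p_\theta=\int\gamma_{\theta(x)}d\nu(x)$. Given $y$, we parametrize the labels by $z=(y-\bar m_t(x))/\sigma$. By Proposition 8(1),

$$
\gamma_{\theta(x)}(y)\ge M^{-1}\sigma^{-d}e^{-M|z|^2},\qquad|D^k\gamma_{\theta(x)}(y)|\le M\sigma^{-d-k}e^{-|z|^2/M},\tag{11}
$$

where $D^k$ is any derivative of order $k\le3$ in $y$ and the particle's parameters.

The density $\bar\nu=(\bar m_t)_\#\nu=\bar\rho_t\cdot(c\circ\bar m_t^{-1})$ has an $M$-Lipschitz logarithm. Hence $p_\theta\ge\bar\nu/M$, and

$$
\frac{|D^k\gamma_{\theta(x)}(y)|}{p_\theta(y)}\,d\nu(x)\le M\sigma^{-k}e^{-|z|^2/M}\,dz,\qquad0\le k\le3 .\tag{12}
$$

Along any segment $\theta+a\delta$ in this neighborhood of $\bar\theta_t$, it follows that

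$$
|\partial_a^j\nabla^k\log p_{\theta+a\delta}|\le M\sigma^{-j-k}\|\delta\|_\infty^j,\qquad1\le j+k\le3 .\tag{13}
$$

Next we compare $\bar p=p_{\bar\theta}$ with $q$. Fix $y$ and let $x_0=\bar m^{-1}(y)$. Then

$$
\frac{\bar p}{c(x_0)}-q=\int\Big(\frac{c(x)}{c(x_0)}-1\Big)\gamma_{\bar\theta(x)}\,d\rho_0(x),\qquad\Big|\frac{c(x)}{c(x_0)}-1\Big|\le M\sigma^{K+1}|z|\,e^{\sigma|z|}.
$$

Differentiate with $x_0$ held fixed, and apply (12) with $\rho_0$ in place of $\nu$. This gives

$$
|\log(\bar p/q)-\log c\circ\bar m^{-1}|\le M\sigma^{K+1},\qquad|\nabla^k\log(\bar p/q)|\le M\sigma^{K+1-k}\quad(k=1,2).\tag{14}
$$

Write (3) as $\dot\theta=-\mathcal F(\theta)$. By (14), Proposition 8 and Lemma 7,

$$
\|\partial_t\bar\theta+\mathcal F(\bar\theta)\|_\infty\le M\sigma^K,\qquad\nabla^2f_{\bar p}\succeq-(\lambda+C)I .\tag{15}
$$

*Step 2: linearization.* By (13), the map $\delta\mapsto\mathcal F(\bar\theta+\delta)-\mathcal F(\bar\theta)$ is $M\sigma^{-2}$-Lipschitz in the supremum norm on $\{\|\delta\|_\infty\le\sigma^2\}$. It equals $\mathcal B\delta+\mathcal G\delta$ up to an error $M\sigma^{-3}\|\delta\|_\infty^2$, where

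$$
\mathcal B\delta(x)=\mathbb E\big[\nabla^2f_{\bar p}(\bar\theta(x)\zeta)\,\delta(x)\zeta\zeta^\top\big],\qquad\mathcal G\delta(x)=\int g(x,x')\,\delta(x')\,d\nu(x'),
$$

$$
g(x,x')=\int\frac{\nabla_\theta\gamma_{\bar\theta(x)}(y)\otimes\nabla_\theta\gamma_{\bar\theta(x')}(y)}{\bar p(y)}\,dy .
$$

The operator $\mathcal B$ acts on each label separately. Since $\mathbb E\zeta\zeta^\top=I$, (15) gives $\mathcal B\succeq-(\lambda+C)$.

The operator $\mathcal G$ is symmetric and positive semidefinite on $L^2(\nu)$, because $g$ is a Gram kernel. The map $\bar m_t$ is $M$-bi-Lipschitz, so $\bar\nu(\bar m_t(x))\ge\nu(x)/M$. Combining this with (11) and $\bar p\ge\bar\nu/M$, we obtain

$$
|g(x,x')|\le\frac{M\sigma^{-2-d}}{\sqrt{\nu(x)\nu(x')}}\exp\Big(-\frac{|x-x'|^2}{M\sigma^2}\Big).\tag{16}
$$

*Step 3: linear stability.* We claim that every bounded solution of $\dot\delta=-(\mathcal B+\mathcal G)\delta$ satisfies

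$$
\|\delta_t\|_\infty\le M\sigma^{-n}\|\delta_s\|_\infty,\qquad0\le s\le t\le T .\tag{17}
$$

Fix a label $x_0$ and set $\psi(x)=e^{-\sigma|x-x_0|}$. By the symmetry of $\mathcal G$,

$$
\langle\psi^2\delta,\mathcal G\delta\rangle_\nu=\langle\psi\delta,\mathcal G(\psi\delta)\rangle_\nu+\frac12\iint(\psi(x)-\psi(x'))^2\,\langle\delta(x),g(x,x')\delta(x')\rangle\,d\nu\,d\nu .
$$

The first term is non-negative. For the second, note that

$$
(\psi(x)-\psi(x'))^2\le\psi(x)\psi(x')\,\sigma^2|x-x'|^2e^{\sigma|x-x'|}.
$$

By (16) and Young's convolution inequality, the second term is at most $M\sigma^2\|\psi\delta\|_{L^2(\nu)}^2$ in absolute value, and $M\sigma^2\le1$. Grönwall's inequality gives $\|\psi\delta_t\|_{L^2(\nu)}\le e^{(\lambda+C)T}\|\psi\delta_s\|_{L^2(\nu)}$.

Since $\nu(x)\le C\nu(x_0)\langle x-x_0\rangle^\kappa e^{\sigma|x-x_0|}$, we have $\int\psi^2d\nu\le C\sigma^{-d-\kappa}\nu(x_0)$. Cauchy–Schwarz and (16) now yield

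$$
|\mathcal G\delta_t(x_0)|\le M\sigma^{-2-d/2}\,\nu(x_0)^{-1/2}\,\|\psi\delta_t\|_{L^2(\nu)}\le M\sigma^{-n}\|\delta_s\|_\infty .
$$

Treat this as a source term in the ODE for $\delta(x_0)$, and use the lower bound on $\mathcal B$ once more. This proves (17).

*Step 4: nonlinear stability.* The difference $\delta=\tilde\theta-\bar\theta$ must solve

$$
\dot\delta=-\big(\mathcal F(\bar\theta+\delta)-\mathcal F(\bar\theta)\big)-\big(\partial_t\bar\theta+\mathcal F(\bar\theta)\big).
$$

Integrate in time, label by label. Picard iteration in the supremum norm gives a solution for as long as $\|\delta\|_\infty<\sigma^2$.

The function $D(t)=\sup_{s\le t}\|\delta_s\|_\infty$ is continuous, and $D(0)\le\sqrt d\,\sigma^K$. By Duhamel's formula, (15) and (17),

$$
D\le M\sigma^{-n}\big(\sigma^K+\sigma^{-3}D^2\big)=M\sigma^{n+4}+M\sigma^{-n-3}D^2 .
$$

If $4M^2\sigma<1$, then $D$ cannot reach $2M\sigma^{n+4}$. The solution therefore exists on $[0,T]$. Since $n>5$, it satisfies $D\le\sigma^8$. The bounds (10) follow from (13), (14) and $\nabla\log q=\mathcal O(1)$. ∎

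## D Comparison with a finite system

**Proposition 10.** *Let $\tilde\theta$ be as in Proposition 9, and let $\theta$ be any finite system with the same label density $\nu$. Then*

$$
L_t=\int\mathrm{KL}\big(\gamma_{\theta_t(x)}\,\|\,\gamma_{\tilde\theta_t(x)}\big)\,d\nu(x)
$$

*satisfies $L_t\le\exp(M\sigma^{-2})\,L_0$ on $[0,T]$. Here $M$ does not depend on the number, weights or shapes of the particles of $\theta$.*

*Proof.* Write $\gamma_x,\tilde\gamma_x$ for the components and $\Pi_x,\tilde\Pi_x$ for the projections. Set

$$
s_x=\nabla\log\frac{\gamma_x}{\tilde\gamma_x},\qquad u=\nabla\log\frac p{\tilde p},\qquad r_x=(I-\tilde\Pi_x)\nabla f_{\tilde p}.
$$

By (4),

$$
\frac d{dt}\mathrm{KL}(\gamma_x\,\|\,\tilde\gamma_x)=-\int\langle s_x,\ \Pi_x\nabla f_p-\tilde\Pi_x\nabla f_{\tilde p}\rangle\,d\gamma_x .
$$

Because $s_x$ is affine, the projection $\Pi_x$ can be removed. For the two given solutions, this derivative is $O(\langle x\rangle^2)$ on $[0,T]$, so we may integrate over $\nu$:

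$$
\dot L=-\iint\langle s_x,u\rangle\,d\gamma_x\,d\nu-\iint\langle s_x,r_x\rangle\,d\gamma_x\,d\nu .\tag{18}
$$

*The first term.* Let $P_y(dx)=\gamma_x(y)\,\nu(dx)/p(y)$ be the posterior law of the label, and define $\tilde P_y$ in the same way. Then

$$
\int s_x(y)\,dP_y(x)=u(y)-E(y),\qquad E(y)=\int\nabla\log\tilde\gamma_x(y)\,d(P_y-\tilde P_y)(x).
$$

The first term of (18) thus equals $\int(\langle E,u\rangle-|u|^2)\,dp$, which is at most $\frac14\int|E|^2dp$.

In the notation of Appendix C, $|\nabla\log\tilde\gamma_x(y)|\le M\langle z\rangle/\sigma$. By (12) with $k=0$, the variable $z$ has density at most $Me^{-|z|^2/M}$ under $\tilde P_y$. So (6) applies to each coordinate with $v=M\sigma^{-2}$, and

$$
|E(y)|^2\le M\sigma^{-2}\,\mathrm{KL}(P_y\,\|\,\tilde P_y).
$$

The chain rule for relative entropy gives

$$
\mathrm{KL}(p\,\|\,\tilde p)+\int\mathrm{KL}(P_y\,\|\,\tilde P_y)\,dp(y)=L .\tag{19}
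$$

Hence the first term of (18) is at most $M\sigma^{-2}L$.

*The second term.* Integration by parts gives

$$
\int\langle s_x,r_x\rangle\,d\gamma_x=\int\chi\,d\gamma_x,\qquad\chi=-\operatorname{div}r_x-\langle\nabla\log\tilde\gamma_x,r_x\rangle .
$$

Use the coordinates $w=\tilde A(x)^{-1}(y-\tilde m(x))$, in which $\tilde\gamma_x$ is standard. By (10), the field $r_x$ is $M$-Lipschitz. It has mean zero under $\tilde\gamma_x$, so $|r_x|\le M\sigma\langle w\rangle$ and $|\chi|\le M\langle w\rangle^2$. For every polynomial $\phi$ of degree at most two,

$$
\int\phi\,\chi\,d\tilde\gamma_x=\int\langle\nabla\phi,r_x\rangle\,d\tilde\gamma_x=0 .\tag{20}
$$

In these coordinates, write $\gamma_x=\mathcal N(\mu,\Sigma)$ and define

$$
F(\mu,\Sigma)=\int\chi\,d\gamma_x,\qquad\mathcal K(\mu,\Sigma)=\mathrm{KL}(\gamma_x\,\|\,\tilde\gamma_x)=\tfrac12\big(|\mu|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\big).
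$$

By (20), $F$ and its gradient vanish at $(0,I)$. The set $\{\mathcal K\le1\}$ is compact and convex. On it, differentiating the Gaussian density gives $|\nabla^2F|\le M$, and $|\mu|^2+|\Sigma-I|^2\le C\mathcal K$. So $|F|\le M\mathcal K$ on this set. Outside it, $|F|\le M(1+|\mu|^2+\operatorname{tr}\Sigma)\le M\mathcal K$ as well.

The second term of (18) is therefore at most $ML$. Grönwall's inequality completes the proof. ∎

## E Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* We first label the finite system so that

$$
L_0\le\exp(-\sigma^{-3}).\tag{21}
$$

For the grid initialization, take $c\propto e^{-\sigma^K|x|}$, and let $m_0(x)$ be a point of $\sigma^K\mathbb Z^d$ nearest to $x$. Assign the label $x$ to the particle at $m_0(x)$ if this point lies in $[-R,R]^d$, and to the particle at the origin otherwise. This reproduces the prescribed weights. Since $\sigma^KR=\sigma^{-4}$,

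$$
L_0\le\frac1{2\sigma^2}\int_{|x|\ge R-1}|m_0|^2\,d\nu\le C\sigma^{-2}\exp(-\sigma^{-4}),
$$

which implies (21).

For the random initialization, take $c=1$ and $m_0=\mathrm{id}$. Assign labels by an optimal transport map from $\rho_0$ to the empirical measure $\hat\rho_N$ of the means. Then $L_0=W_2^2(\rho_0,\hat\rho_N)/(2\sigma^2)$. Since $\rho_0$ has a finite third moment, Fournier and Guillin (2015, Theorem 1) give $\mathbb EW_2^2(\rho_0,\hat\rho_N)\le CN^{-a}$ for some $a=a(d)>0$. By Markov's inequality, (21) holds with probability at least $1-\sigma$.

Proposition 10 now gives $L_t\le\exp(-\sigma^{-3}/2)$ on $[0,T]$. In both cases $-\sigma^K|x|\le\log c\le C\sigma^K$, so (10) yields

$$
-M\sigma^7\langle y\rangle\le\log(\tilde p_t/q_t)(y)\le M\sigma^7 .\tag{22}
$$

*The $L^1$ bound.* By (19), Pinsker's inequality and (22), we have $\|p_t-q_t\|_{L^1}\le M\sigma^7$ for all $t\in[0,T]$. Equation (2) is linear and contracts $L^1$. Duhamel's formula and Proposition 8(4) therefore give

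$$
\|q_t-\pi_t\|_{L^1}\le\|q_0-p_0\|_{L^1}+M\sigma^4 .
$$

The first claim follows.

*The KL bound.* Talagrand's inequality (Talagrand, 1996) states that $W_2^2(\mu,\gamma)\le2\|\Sigma\|_{\rm op}\,\mathrm{KL}(\mu\,\|\,\gamma)$ for a Gaussian $\gamma$ with covariance $\Sigma$. Applying it to each label gives $W_2^2(p_t,\tilde p_t)\le L_t$. Moreover, $|\nabla f_{\tilde p}|\le M\langle y\rangle$, and $\tilde p_t$ has second moment at most $M$. Hence

$$
\mathrm{KL}(p_t\,\|\,\pi)=\mathrm{KL}(p_t\,\|\,\tilde p_t)+\int f_{\tilde p_t}\,dp_t\le\mathrm{KL}(\tilde p_t\,\|\,\pi)+M\sqrt{L_t}.
$$

By (22) and Proposition 8(2), we have $\log(\tilde p_t/\rho_t)\le M\sigma$ and $|\tilde p_t/\rho_t-1|\le M\sigma\langle y\rangle$. Lemma 6 gives $|f_{\rho_t}|\le M\langle y\rangle^2$ and $\rho_t\le M\langle y\rangle^{-\kappa}$. Since $\kappa>d+3$,

$$
\mathrm{KL}(\tilde p_t\,\|\,\pi)=\int\log\frac{\tilde p_t}{\rho_t}\,d\tilde p_t+\int f_{\rho_t}\,d\tilde p_t\le\mathrm{KL}(\rho_t\,\|\,\pi)+M\sigma .\qquad∎
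$$

*Proof of Corollary 3.* With $C$ as in Theorem 2, choose $T$ so that $\Lambda^C=\sigma^{-1/2}$. Then $T\asymp\log^{2/3}(1/\sigma)$ in general, and $T\asymp\log(1/\sigma)$ under (S). By Theorem 2 and Lemma 1,

$$
\mathrm{KL}(p_t\,\|\,\pi)\le\mathrm{KL}(\rho_{t\wedge T}\,\|\,\pi)+\sigma^{1/2}\qquad\text{for all }t\ge0 .\tag{23}
$$

Parts 2 and 3 follow from $\mathrm{KL}(\rho_t\,\|\,\pi)\le e^{-2\alpha t}\,\mathrm{KL}(\rho_0\,\|\,\pi)$.

For part 1, we check that $\mathrm{KL}(\rho_t\,\|\,\pi)\to0$ for every target. Let $(\mathsf P_t)$ be the Langevin semigroup, and let $h=\rho_0/\pi$, which has finite entropy. The functional $\operatorname{Ent}_\pi$ is subadditive and decreases under $\mathsf P_t$. Hence, for every $r>0$,

$$
\mathrm{KL}(\rho_t\,\|\,\pi)=\operatorname{Ent}_\pi(\mathsf P_th)\le\operatorname{Ent}_\pi\big(\mathsf P_t(h\wedge r)\big)+\operatorname{Ent}_\pi\big((h-r)_+\big).
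$$

The first term vanishes as $t\to\infty$, by ergodicity in $L^2(\pi)$. The second vanishes as $r\to\infty$. Together with (23), this proves the first assertion.

Theorem 2 bounds $\|p_t-\pi_t\|_{L^1}$ for $t\le T$. For $t\ge T$, Pinsker's inequality, Lemma 1 and $L^1$ contraction give

$$
\|p_t-\pi_t\|_{L^1}\le\|p_T-\pi_T\|_{L^1}+2\sqrt{2\,\mathrm{KL}(p_T\,\|\,\pi)} .
$$

Both terms tend to zero with $\sigma$. ∎
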